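# Mismatched Risk Attitudes Make Zero-Sum Adversarial Learning as Hard as General Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Lui and Hernandez-Leal (2021) train a risk-averse trading agent against a risk-seeking adversary, and leave the two risk parameters $\beta^P,\beta^A$ free. We ask how this choice affects the cost of finding an equilibrium when rewards are zero-sum. For moderate risk parameters there is a threshold at accuracy $\Theta\big(|\beta^P+\beta^A|/(1-\gamma)^2\big)$. Above it, samples and time nearly linear in the number $n$ of actions suffice. Below it, every algorithm needs $n^{2-o(1)}$ samples and, under the Exponential Time Hypothesis for PPAD, quasi-polynomial time. The proof embeds any bimatrix game in a game with three prescribed outcomes, losing only a constant factor in accuracy. The same embedding classifies all finite outcome sets. If every game over the set has an equilibrium of the kind assumed by Nash Q-learning, then equilibria can be found in polynomial time. Otherwise the problem is PPAD-complete and as hard to approximate as in general games.

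## 1 Introduction

Adversarial training makes a reinforcement learning agent more robust by giving it an opponent who profits from its losses. For risk-neutral agents the resulting game is zero-sum, so it can be solved efficiently.

In trading, the agents also care about risk. Gao et al. (2021) give the protagonist an exponential utility with parameter $\beta^P<0$, and the adversary one with parameter $\beta^A>0$. Their algorithm, Risk-Averse Multi-Agent Q-Learning (RAM-Q), takes these parameters as separate inputs. Its analysis uses an assumption of Hu and Wellman (1998): the equilibria met during training must be global optima or saddle points. The authors point to this assumption and to computational cost as the weaknesses of the method.

It is natural to ask whether a better algorithm could remove these weaknesses. The two agents rank all sure returns in opposite order, so their game looks much more special than a general-sum game. However, unless $\beta^A=-\beta^P$, they can agree that one lottery is better than another. We show that this agreement is enough to simulate every bimatrix game, even when the environment has no randomness of its own.

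We make three contributions. The first is a deterministic reduction from general games to games with three prescribed outcomes, which preserves approximation up to a constant factor (Theorem 2). The second is a dichotomy for all finite outcome sets, in which the Hu–Wellman condition is exactly the boundary of tractability (Theorem 3). The third determines, up to absolute constants and for moderate risk parameters, the accuracy that can be reached cheaply against a mismatched adversary (Theorem 4). We also draw the consequences for RAM-Q itself (Theorem 5).

## 2 Preliminaries

### 2.1 Bimatrix Games

In a game with payoff matrices $(U,V)$, the *gap* of a mixed profile $(\pi,\nu)$ is the sum of the two regrets:

$$\operatorname{gap}(\pi,\nu)=\Big[\max_a U(a,\nu)-U(\pi,\nu)\Big]+\Big[\max_b V(\pi,b)-V(\pi,\nu)\Big].$$

The profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if each regret is at most $\varepsilon$. An *outcome* is the payoff pair in one cell. For $\Sigma\subset\mathbb R^2$, a *$\Sigma$-game* is a game whose outcomes all lie in $\Sigma$.

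**Definition 1** (Hu & Wellman, 1998). A Nash equilibrium $(\pi,\nu)$ is an *HW equilibrium* if it is one of the following.

1. A *global optimum*: it maximizes both payoffs over all profiles.
2. A *saddle point*: $U(\pi,\nu)\le U(\pi,\nu')$ and $V(\pi,\nu)\le V(\pi',\nu)$ for all $\pi',\nu'$.

### 2.2 Risk-Sensitive Adversarial Games

Consider a Markov game with finite state set $\mathcal S$, a given initial state, at most $n$ actions per agent, and discount factor $\gamma\in[0,1)$. The protagonist receives $r_t\in[-1,1]$ and the adversary receives $-r_t$. Write

$$H=\frac1{1-\gamma},\qquad G=\sum_{t\ge0}\gamma^tr_t,\qquad \operatorname{CE}_\beta(X)=\frac1\beta\log\mathbb E e^{\beta X}.$$

The protagonist maximizes $\operatorname{CE}_{\beta^P}(G)$ and the adversary maximizes $\operatorname{CE}_{\beta^A}(-G)$. These certainty equivalents are increasing functions of the objectives of Gao et al., so they have the same exact equilibria, and they measure errors in units of money.

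A pair of policies is an *$\varepsilon$-equilibrium* if neither agent can gain more than $\varepsilon$ by switching to any history-dependent policy. A *sample* is one draw of the reward and next state at a state and joint action chosen by the learner.

We treat $\gamma,\beta^P,\beta^A$ as fixed rationals. The risk parameters are nonzero and may have either sign. Their *mismatch* is

$$\delta=\beta^P+\beta^A .$$

### 2.3 RAM-Q

RAM-Q keeps two tables over states and joint actions, both initially zero. It updates the visited entries by

$$Q^P\leftarrow Q^P+\alpha\big(1-e^{\beta^Pd^P}\big),\qquad Q^A\leftarrow Q^A+\alpha\big(e^{\beta^Ad^A}-1\big).\tag{1}$$

Here $d^P,d^A$ are temporal-difference errors, in which the next state $s'$ is valued at a Nash equilibrium of the *stage game* $(Q^P(s'),Q^A(s'))$. A *fixed point* is a pair of tables at which all expected updates vanish. This recursive criterion differs from that of Section 2.2, so we treat the two separately.

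## 3 Related Work

Training against a risk-seeking adversary was proposed by Pan et al. (2019). When $\delta=0$, the game of Section 2.2 is a zero-sum risk-sensitive game, as studied by Bäuerle and Rieder (2017). Fei and Xu (2024) give learning guarantees for general-sum games with different entropic risk parameters. Mazumdar et al. (2024) obtain tractability by passing to risk-averse quantal response equilibria.

Hardness results for risk-sensitive players are known for criteria outside expected utility (Fiat & Papadimitriou, 2010; Mavronicolas & Monien, 2015; Gangwani & Sinha, 2026). Our players maximize expected utility and their rewards are zero-sum. Adler et al. (2009) show that a game is affinely zero-sum if the players rank all *mixed* profiles in opposite order. Our hard games have opposite rankings on all *pure* profiles.

The closest results concern win-lose games, where $\Sigma=\{0,1\}^2$. Abbott et al. (2005) reduce exact equilibria of general games to this class. Chen et al. (2007) extend the reduction to inverse-polynomial accuracy, and Batziou et al. (2026) prove hardness at such accuracy for 3-sparse games. These results treat one outcome set and do not reach constant accuracy. To our knowledge, both the classification of outcome sets and the constant-factor reduction are new, the latter even for two-player win-lose games. Table 1 gives a comparison.

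Our construction borrows two ideas. One is the jointly controlled lottery, in which the players add private random numbers (Aumann & Maschler, 1995). The other is to discipline the players with a zero-sum side game, as Babichenko et al. (2016) do with the game of Althöfer (1994). Our new ingredient is a side game in which each player bets on the bias of the lottery itself.

**Table 1.** Lower bounds for two-player games with $n$ actions. New results are in bold. Quasi-polynomial bounds assume the Exponential Time Hypothesis (ETH) for PPAD.

| Source | Outcomes | Accuracy | Lower bound |
|---|---|---|---|
| Chen et al. (2007); Batziou et al. (2026) | win-lose | $1/\mathrm{poly}(n)$ | PPAD-hard |
| Rubinstein (2016) | unrestricted | constant | quasi-polynomial time |
| Göös & Rubinstein (2018) | unrestricted | constant | $n^{2-o(1)}$ queries |
| **Theorem 3** | every finite set that does not guarantee an HW equilibrium | $1/\mathrm{poly}(n)$; constant | PPAD-hard; quasi-polynomial time |
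| **Theorem 4** | zero-sum rewards in $\{-1,0,1\}$, moderate risk parameters | $\Theta(\lvert\delta\rvert H^2)$, which is tight | quasi-polynomial time and $n^{2-o(1)}$ samples |

### 3.1 Hardness of General Games

We use three published results. ETH for PPAD states that End-of-a-Line instances of size $k$ require time $2^{\tilde\Omega(k)}$.

**Theorem 1.** There is an absolute constant $\varepsilon_*\in(0,1]$ such that the following hold for $n\times n$ games with payoffs in $[0,1]$.

- (a) (Chen et al., 2009) Finding an exact equilibrium, or a $(1/n)$-NE, is PPAD-complete.
- (b) (Rubinstein, 2016) Under ETH for PPAD, finding an $\varepsilon_*$-NE requires time $n^{\log^{1-o(1)}n}$.
- (c) (Göös & Rubinstein, 2018) A bounded-error randomized algorithm that finds an $\varepsilon_*$-NE must query $n^{2-o(1)}$ cells.

The bound in (b) nearly matches the $n^{O(\log n)}$ algorithm of Lipton et al. (2003).

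## 4 Proposed Reduction

Fix three outcomes

$$\mathsf{win}=(1,-1),\qquad \mathsf{loss}=(-1,1),\qquad \mathsf{draw}=(p,q),$$

and assume that $\sigma=p+q$ satisfies $\sigma<2$ and $\sigma\ne0$. The numbers $p,q$ may be irrational, provided they can be approximated within $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)$. Hidden constants in this section depend on $p$ and $q$.

The input is an $n\times n$ game $(A,B)$ with payoffs in $[0,1]$, together with an accuracy $\varepsilon\in(0,1]$.

### 4.1 The Base Game

Choose a rational *stake* $\kappa$. If $\sigma>-2$, take $|\sigma|/2<\kappa<1$, with $\kappa=3/4$ when $|\sigma|\le1$. If $\sigma\le-2$, take $\kappa=1/2$. Set

$$m=\Big\lceil\frac{4|p|+4|q|+9}{1-\kappa}\Big\rceil,\qquad \mu=\frac{|\sigma|}{2m},$$

and choose an integer $L=O(1/\varepsilon)$ with $L\ge\max\{m,\,8/(\mu\varepsilon)\}$. Define

$$\theta^*_{ij}=\begin{cases}(A_{ij}+B_{ij})/2,&\sigma>0,\\ 1-(A_{ij}+B_{ij})/2,&\sigma<0,\end{cases}\qquad t^*_{ij}=\mu A_{ij}-\frac{p\,\theta^*_{ij}}m .$$

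Round these, with error at most $1/L$, to multiples $\theta_{ij}\in[0,1]$ and $t_{ij}$ of $1/L$. The *base game* is

$$U^0_{ij}=\frac{p\,\theta_{ij}}m+t_{ij},\qquad V^0_{ij}=\frac{q\,\theta_{ij}}m-t_{ij}.\tag{2}$$

Up to rounding and a shift, this is $\mu(A,B)$. Its cell $(i,j)$ is the mean of a lottery that gives a draw with probability $\theta_{ij}/m$, and a win or a loss otherwise.

The players must run this lottery themselves. They choose *shares* $x=(x_0,x_1)$ and $y=(y_0,y_1)$ in $X=[m]\times\mathbb Z_L$. Put

$$F_{ij}(x_1,y_1)=\mathbf 1\big[(x_1+y_1)\bmod L<L\theta_{ij}\big],$$

$$Z(i,x;j,y)=\mathbf 1[x_0=y_0]\,F_{ij}(x_1,y_1)-\frac{\theta_{ij}}m .$$

A draw will occur when $x_0=y_0$ and $F_{ij}=1$, so $Z$ measures excess draws. It averages to zero over $x$, and also over $y$.

### 4.2 Side Bets

Either player can make the lottery fair by choosing a uniform share. Together, however, the players can bias it, and since $\sigma\ne0$ both may gain from doing so. Side bets remove this incentive.

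A *bet* of the row player is a function $g(j,y)$ with $\sum_yg(j,y)=0$ for every $j$. Each row action $i$ comes with a list $\mathcal G_i$ of bets.

- **If $\sigma>-2$,** the list contains $0$ and, for each $x'\in X$, the bet
$$g_{i,x'}(j,y)=\kappa\operatorname{sgn}(\sigma)\,Z(i,x';j,y).$$
- **If $\sigma\le-2$,** let $\Phi$ consist of the constants $0$ and $1$ and the functions $(j,y_1)\mapsto F_{i'j}(x_1',y_1)$, for $i'\in[n]$ and $x_1'\in\mathbb Z_L$. For each $(\phi_1,\dots,\phi_m)\in\Phi^m$, the list contains
$$g(j,y)=\tfrac14\Big(\operatorname{avg}_{y'\in X}\phi_{y'_0}(j,y'_1)-\phi_{y_0}(j,y_1)\Big).$$
This list includes $0$ and does not depend on $i$.

The column player's lists $\mathcal H_j$ of bets $h(i,x)$ are defined symmetrically.

A bet cannot be paid in a cell that is a draw. We therefore pay bets only when $x_0\ne y_0$, and adjust the amount. With $\bar g(j,c)=\operatorname{avg}_{y_1}g(j,(c,y_1))$, let

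$$\tilde g(x_0;j,y)=\frac m{m-1}\,g(j,y)+\frac{\bar g(j,y_0)}{(m-1)(m-2)}+\frac{\bar g(j,x_0)}{m-2},\tag{3}$$

and define $\tilde h(y_0;i,x)$ symmetrically. The *transfer* to the row player is

$$\tau=\mathbf 1[x_0\ne y_0]\Big(\frac m{m-1}\,t_{ij}+\tilde g(x_0;j,y)-\tilde h(y_0;i,x)\Big).\tag{4}$$

A second lottery pays this transfer in wins and losses.

> **Algorithm 1: Three-Outcome Embedding**
>
> **Input:** a game $(A,B)$ and an accuracy $\varepsilon$.
>
> 1. Compute $\theta$, $t$ and the lists of bets. Let $K=4k\,m(m-1)(m-2)L$, where $k$ is the denominator of $\kappa$.
> 2. Create a row $(i,x,g,z)$ for each $i\in[n]$, $x\in X$, $g\in\mathcal G_i$ and $z\in\mathbb Z_K$.
> 3. Create a column $(j,y,h,w)$ for each $j\in[n]$, $y\in X$, $h\in\mathcal H_j$ and $w\in\mathbb Z_K$.
> 4. Put $\mathsf{draw}$ in each cell with $x_0=y_0$ and $F_{ij}(x_1,y_1)=1$.
> 5. In every other cell, put $\mathsf{win}$ if $(z+w)\bmod K<K(1+\tau)/2$, and $\mathsf{loss}$ otherwise.
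> 6. **Return** the resulting game $\Gamma$.

For a profile $(\pi,\nu)$ of $\Gamma$, let $\bar\pi$ and $\bar\nu$ be the marginal distributions of $i$ and $j$.

**Theorem 2.** Algorithm 1 runs in deterministic time polynomial in the input size and $1/\varepsilon$. There is a constant $C=C(p,q)$ such that every profile of $\Gamma$ satisfies

$$\operatorname{gap}_{(A,B)}(\bar\pi,\bar\nu)\le\varepsilon+C\operatorname{gap}_\Gamma(\pi,\nu).$$

If $\sigma>-2$, then $\Gamma$ replaces each cell $(i,j)$ by a square block of side $O(\varepsilon^{-3})$ that depends only on $(A_{ij},B_{ij})$. If $|p|,|q|\le1/2$, one may take $C=312/|\sigma|$.

The proof is in Appendix A. For $\sigma>-2$ it rests on one deviation: a player replaces her share by a fresh uniform one and bets on the old one. A unit of bias is worth $|\sigma|$ to the two players together, whereas their two deviations earn $2\kappa>|\sigma|$.

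**Corollary 1.** Let $\varepsilon_1=\varepsilon_*/(4C)$. For $N\times N$ games over $\{\mathsf{win},\mathsf{loss},\mathsf{draw}\}$:

- (a) Finding an $N^{-d}$-NE is PPAD-hard for every constant $d>0$.
- (b) Under ETH for PPAD, finding an $\varepsilon_1$-NE requires time $N^{\log^{1-o(1)}N}$.
- (c) If $\sigma>-2$, finding an $\varepsilon_1$-NE requires $N^{2-o(1)}$ randomized queries.

## 5 A Dichotomy for Outcome Sets

An outcome is *dominant* in a set if it is maximal in both coordinates. The *core* of a finite set $\Sigma$ is what remains after repeatedly deleting a dominant outcome until there is none. The core may be empty.

**Theorem 3.** Let $\Sigma\subset\mathbb Q^2$ be finite.

- (a) If the core lies on a line, then every $\Sigma$-game has an HW equilibrium, and one can be found in polynomial time.
- (b) Otherwise some $\Sigma$-game has no HW equilibrium, and finding a Nash equilibrium of a $\Sigma$-game is PPAD-complete. Moreover, parts (a) and (b) of Corollary 1 hold for $\Sigma$-games, with a constant accuracy that depends only on $\Sigma$.

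The proof is in Appendix B. Win-lose games fall under (b), with $p=q=-1$ after rescaling. For another example, consider a contest with one point for a draw and none for a loss. It is tractable if a win earns two points, and as hard as a general game if a win earns three.

## 6 The Cost of Mismatched Risk

### 6.1 Equilibria of the Exponential Objectives

**Theorem 4.** Consider the games of Section 2.2, and let $\lambda=e^{|\beta^P|H}$.

(a) For every $\eta\in(0,1]$, a $\big(\tfrac12|\delta|H^2+\eta\big)$-equilibrium can be found with probability $0.99$ using $\tilde O\big(\lambda^8|\mathcal S|\,nH^5/\eta^2\big)$ samples and arithmetic operations.

(b) If $\delta\ne0$, there is $\varepsilon_0>0$ such that the following hold, already for four-state games with deterministic transitions and deterministic rewards in $\{-1,0,1\}$.

- Finding an $\varepsilon_0$-equilibrium requires $n^{2-o(1)}$ samples.
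- Under ETH for PPAD, it requires time $n^{\log^{1-o(1)}n}$.
- Finding an $n^{-d}$-equilibrium is PPAD-hard for every constant $d>0$.

(c) If $|\beta^P|H\le1$ and $|\beta^A|H\le1$, then (b) holds with $\varepsilon_0=c_0|\delta|H^2$, where $c_0>0$ is an absolute constant.

The proof is in Appendix C. Part (a) applies standard zero-sum methods to the game in which $\beta^A$ is replaced by $-\beta^P$. By part (c), ignoring the mismatch in this way is optimal up to a constant factor among all algorithms that use $n^{2-\Omega(1)}$ samples.

### 6.2 Stage Games of RAM-Q

The same condition on the risk parameters decides whether the assumption behind RAM-Q is guaranteed.

**Theorem 5.** Suppose that rewards are zero-sum.

- (a) If $\delta=0$, then $Q^A=-Q^P$ throughout every run of RAM-Q. Hence every equilibrium of every stage game is an HW equilibrium.
- (b) If $\delta\ne0$, then computing equilibrium policies at a fixed point of RAM-Q is PPAD-hard. There is also a game with a unique fixed point such that, for all tables sufficiently near it, the initial stage game has no HW equilibrium.

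In that game the tables cannot converge to the fixed point while the Hu–Wellman assumption holds. The proof is in Appendix D.

## 7 Discussion

The results favour the choice $\beta^A=-\beta^P$. An adversary with this parameter minimizes exactly what the protagonist maximizes. No other appetite for risk can make it a harsher opponent by the protagonist's own criterion, and every other appetite makes accurate equilibria hard to find in the worst case.

Some limits remain. The constant $c_0$ is small, and we locate the threshold only when $|\beta^P|H$ and $|\beta^A|H$ are at most one. For $\sigma\le-2$ the embedding has polynomial rather than linear size, so it gives no near-quadratic query bound for win-lose games. Theorem 5(a) verifies the Hu–Wellman assumption but does not assert that the untruncated updates (1) converge.

## 8 Conclusions

Zero-sum rewards guarantee an easy risk-sensitive game only when the two risk parameters cancel. For moderate parameters, the accuracy that can otherwise be reached cheaply is of order $|\beta^P+\beta^A|/(1-\gamma)^2$. Behind this is a general fact: unless PPAD is solvable in polynomial time, a finite outcome set is tractable exactly when it guarantees a global optimum or a saddle point.

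# Appendix

## A. Proof of Theorem 2 and Corollary 1

We first show that the adjusted bets have the intended averages.

**Lemma A.1.** Every bet $g$ satisfies

$$\operatorname{avg}_{x}\ \mathbf 1[x_0\ne y_0]\,\tilde g(x_0;j,y)=g(j,y),\qquad \operatorname{avg}_{y}\ \mathbf 1[x_0\ne y_0]\,\tilde g(x_0;j,y)=0,$$

and $|\tilde g-g|\le2\|g\|_\infty/(m-2)$. The symmetric statements hold for $h$.

*Proof.* Since $\sum_c\bar g(j,c)=0$, the first average equals

$$g(j,y)+\frac{\bar g(j,y_0)}{m(m-2)}-\frac{\bar g(j,y_0)}{m(m-2)}=g(j,y).$$

For the same reason, the second equals

$$\frac{\bar g(j,x_0)}m\Big(-\frac m{m-1}-\frac1{(m-1)(m-2)}+\frac{m-1}{m-2}\Big)=0.$$

The last claim follows from $\frac1{m-1}+\frac1{(m-1)(m-2)}+\frac1{m-2}=\frac2{m-2}$. ∎

**Lemma A.2.** In every cell, $|\tau|<1$ and $K(1+\tau)/2$ is an integer.

*Proof.* If $\sigma>-2$, then $Z\in[-1/m,1]$ gives $|g-h|\le\kappa+1/m$. If $\sigma\le-2$, then $|g|,|h|\le1/4$ gives the same bound. In both cases $|g|,|h|\le1$. Also

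$$|t_{ij}|\le\mu+\frac{|p|}m+\frac1L\le\frac{|\sigma|+|p|+1}m.$$

By (4) and Lemma A.1,

$$|\tau|\le\frac{|\sigma|+|p|+1}{m-1}+\kappa+\frac1m+\frac4{m-2}\le\kappa+\frac{|\sigma|+|p|+6}{m-2}.$$

This is less than one because $(1-\kappa)(m-2)>4|p|+4|q|+7$.

The values of $g,\bar g,h,\bar h$ are integer multiples of $\kappa/(2mL)$, and $t_{ij}$ is a multiple of $1/L$. Hence $\tau$ is a multiple of $2/K$. Since $K$ is even, the second claim follows. ∎

Let $\operatorname{fair}(i,g)$ be the mixed strategy that fixes $i$ and $g\in\mathcal G_i$, and chooses $x$ and $z$ independently and uniformly. Define $\operatorname{fair}(j,h)$ in the same way.

**Lemma A.3.** Against any column $(j,y,h,w)$, the strategy $\operatorname{fair}(i,g)$ earns $U^0_{ij}+g(j,y)$. Against any row $(i,x,g,z)$, the strategy $\operatorname{fair}(j,h)$ earns $V^0_{ij}+h(i,x)$.

*Proof.* Average first over $z$. By Lemma A.2, the row player's mean payoff is $\tau$ when there is no draw. When there is a draw, her payoff is $p$ and $\tau=0$. So her mean payoff is always $p\,\mathbf 1[\text{draw}]+\tau$.

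Now average over $x$. The draw contributes $p\theta_{ij}/m$. By Lemma A.1, the three terms of (4) contribute $t_{ij}$, $g(j,y)$ and $0$. The argument for the column player is symmetric. ∎

**Proof of Theorem 2.** Fix $(\pi,\nu)$. Let $\Delta=\mathbb E_{\pi,\nu}Z$, and let $\operatorname{gap}_0$ be the gap of $(\bar\pi,\bar\nu)$ in the base game. Only draws have a nonzero payoff sum, so the total payoff in $\Gamma$ is

$$\sigma\Pr[\text{draw}]=(U^0+V^0)(\bar\pi,\bar\nu)+\sigma\Delta.\tag{5}$$

We bound $\operatorname{gap}_\Gamma$ from below by choosing one deviation for each player, adding their payoffs and subtracting (5).

*Case $\sigma>-2$.* First let each player use the fair strategy with a base-game best response and the zero bet. Lemma A.3 gives

$$\operatorname{gap}_\Gamma\ge\operatorname{gap}_0-\sigma\Delta.\tag{6}$$

Next let the row player draw $(i,x)$ from $\pi$ and play $\operatorname{fair}(i,g_{i,x})$. By Lemma A.3 she earns $U^0(\bar\pi,\bar\nu)+\kappa\operatorname{sgn}(\sigma)\Delta$. The symmetric deviation earns the column player $V^0(\bar\pi,\bar\nu)+\kappa\operatorname{sgn}(\sigma)\Delta$. Hence

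$$\operatorname{gap}_\Gamma\ge(2\kappa-|\sigma|)\operatorname{sgn}(\sigma)\,\Delta.\tag{7}$$

Combining (6) and (7), we get $\operatorname{gap}_0\le\Lambda\operatorname{gap}_\Gamma$ with $\Lambda=2\kappa/(2\kappa-|\sigma|)$.

*Case $\sigma\le-2$.* Put $e_r=\max_g\mathbb E_\nu g$ and $e_c=\max_h\mathbb E_\pi h$. The lists do not depend on the action, so each player can combine a base-game best response with a best bet. Thus

$$\operatorname{gap}_\Gamma\ge\operatorname{gap}_0+e_r+e_c-\sigma\Delta.\tag{8}$$

For $a\in[m]$, let $\omega_a=\Pr_\pi[x_0=a]$ and

$$f_a=\max_{\phi\in\Phi}\ \mathbb E_\nu\Big[\frac1m\operatorname{avg}_{y_1'}\phi(j,y_1')-\mathbf 1[y_0=a]\,\phi(j,y_1)\Big].$$

Then $0\le f_a\le1/m$. The functions $\phi_1,\dots,\phi_m$ in a bet can be chosen separately, so $e_r=\frac14\sum_af_a$. The column bet built from the constants $\phi_a=\mathbf 1[\omega_a<1/m]$ shows that

$$e_c\ge\frac14\sum_a\Big(\frac1m-\omega_a\Big)^+=\frac14\sum_a\Big(\omega_a-\frac1m\Big)^+.$$

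For fixed $(i,x)$, the choice $\phi(j,y_1)=F_{ij}(x_1,y_1)$ gives $-\mathbb E_\nu Z(i,x;j,y)\le f_{x_0}$. Therefore

$$-\Delta\le\sum_a\omega_af_a\le\frac1m\sum_af_a+\frac1m\sum_a\Big(\omega_a-\frac1m\Big)^+\le\frac4m(e_r+e_c).$$

Since $m\ge4|\sigma|$, this yields $\sigma\Delta\le e_r+e_c$. By (8), $\operatorname{gap}_0\le\Lambda\operatorname{gap}_\Gamma$ with $\Lambda=1$.

*Returning to $(A,B)$.* With $\theta^*,t^*$ in place of $\theta,t$, the payoffs (2) are exactly $\mu A$ and $\mu B+\min(\sigma,0)/m$. Since $m\ge|p|,|q|$, rounding changes each by at most $2/L$. So, entrywise,

$$|U^0-\mu A|\le\frac{\mu\varepsilon}4,\qquad \Big|V^0-\mu B-\frac{\min(\sigma,0)}m\Big|\le\frac{\mu\varepsilon}4.\tag{9}$$

A gap consists of four payoff terms, so $\operatorname{gap}_{(A,B)}\le\varepsilon+\operatorname{gap}_0/\mu$. This proves the inequality with $C=2m\Lambda/|\sigma|$. If $|p|,|q|\le1/2$, then $m\le52$ and $\Lambda\le3$, which gives $C\le312/|\sigma|$.

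*Size.* Each player has $n\cdot mL\cdot|\mathcal G_i|\cdot K$ actions, where $m$ is constant and $K=O(L)$. Counting repetitions, $|\mathcal G_i|$ is $mL+1$ in the first case and $(nL+2)^m$ in the second. In the first case, the cells labelled $(i,j)$ depend on the input only through $\theta_{ij}$ and $t_{ij}$. ∎

**Proof of Corollary 1.** For (a), take $\varepsilon=1/(2n)$ and duplicate actions of $\Gamma$ until $N^{-d}\le1/(4Cn)$. The size remains polynomial, and an $N^{-d}$-NE yields a profile of $(A,B)$ with gap at most $1/n$. Apply Theorem 1(a).

For (b) and (c), take $\varepsilon=\varepsilon_*/2$. An $\varepsilon_1$-NE of $\Gamma$ then yields an $\varepsilon_*$-NE of $(A,B)$. Since $N=n^{O(1)}$, Theorem 1(b) gives (b). If $\sigma>-2$, then $N=O(n)$ and each query to $\Gamma$ is answered by one query to $(A,B)$, so Theorem 1(c) gives (c). ∎

## B. Proof of Theorem 3

**Lemma B.1.** Apply Algorithm 1 to $A=\operatorname{diag}(1,1)$ and $B=\operatorname{diag}(1,\frac12)$, with $\varepsilon=1/10$. The resulting game $\Gamma=(U,V)$ has no HW equilibrium.

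*Proof.* By Lemma A.2, both $\mathsf{win}$ and $\mathsf{loss}$ occur in $\Gamma$. A global optimum would therefore have payoff sum at least $2$, but every cell has sum $0$ or $\sigma<2$.

Suppose that $(\pi,\nu)$ is a saddle point. Against $\operatorname{fair}(j,0)$, a row labelled $i$ produces payoff sum $\sigma\theta_{ij}/m$. The column player receives $V^0_{ij}$ by Lemma A.3, so the row player receives $U^0_{ij}$. The equilibrium and saddle conditions now give

$$\max_iU^0(i,\bar\nu)\le U(\pi,\nu)\le\min_jU^0(\bar\pi,j).$$

Symmetrically, $\max_jV^0(\bar\pi,j)\le\min_iV^0(i,\bar\nu)$. By (9),

$$\bar\pi_1\ge\max(\bar\nu_1,\bar\nu_2)-\frac\varepsilon2\ge\frac12-\frac1{20},\qquad \bar\pi_1\le\min\Big(\bar\nu_1,\frac{\bar\nu_2}2\Big)+\frac\varepsilon2\le\frac13+\frac1{20}.$$

These bounds contradict each other. ∎

**Proof of Theorem 3.** If the core is nonempty, choose one member that maximizes the first coordinate and one that maximizes the second. Neither is dominant, so the two players rank them strictly and oppositely. Positive affine changes of the two payoffs turn them into $(1,-1)$ and $(-1,1)$. These changes preserve HW equilibria and multiply regrets by constants. Every member of the core now has both coordinates at most one.

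(a) If a deleted outcome appears in the game, take the one that was deleted first among those that appear. Any cell containing it is a pure equilibrium and a global optimum. Otherwise all outcomes lie on the line through $(1,-1)$ and $(-1,1)$. The game is then zero-sum, and linear programming finds a saddle point.

(b) The core contains a point $(p,q)$ off that line, so $\sigma\ne0$. We have $p,q\le1$, and $(p,q)\ne(1,1)$ because the core has no dominant outcome. Hence $\sigma<2$, and Lemma B.1 and Corollary 1 apply. Membership in PPAD holds for all rational bimatrix games. ∎

## C. Proof of Theorem 4

### C.1 Lower Bounds

Given a matrix $R\in\{-1,0,1\}^{n\times n}$, build a game with an initial state and three absorbing states. The first joint action $(i,j)$ pays $R_{ij}$ and leads to the absorbing state that pays $R_{ij}$ forever. Thus $G=HR_{ij}$, and only the first actions matter.

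Put $b=\beta^PH$ and $a=\beta^AH$. The function

$$u_b(r)=\frac{e^{br}-\cosh b}{\sinh b}$$

is increasing, with $u_b(\pm1)=\pm1$ and $u_b(0)=-\tanh(b/2)$. Under any profile,

$$\mathbb E\,u_b(R)=u_b\big(\operatorname{CE}_{\beta^P}(G)/H\big),\qquad \mathbb E\,u_a(-R)=u_a\big(\operatorname{CE}_{\beta^A}(-G)/H\big).$$

Let $\ell$ bound $u_a'$ and $u_b'$ on $[-1,1]$. An $\varepsilon$-equilibrium of the Markov game then gives an $(\ell\varepsilon/H)$-NE of the bimatrix game $(u_b(R),u_a(-R))$.

As $R$ varies, this is an arbitrary game over $\{\mathsf{win},\mathsf{loss},\mathsf{draw}\}$, with

$$p=-\tanh\frac b2,\qquad q=-\tanh\frac a2,\qquad \sigma=-\frac{\sinh(\delta H/2)}{\cosh(a/2)\cosh(b/2)}.$$

If $\delta\ne0$, then $0<|\sigma|<2$. A sample reveals at most one entry of $R$. Corollary 1 therefore proves (b) with $\varepsilon_0=H\varepsilon_1/\ell$. For PPAD-hardness, apply it with exponent $d/2$ to absorb the constant $\ell/H$.

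If $|a|,|b|\le1$, then we may take $\ell=e$. Also $|p|,|q|<1/2$ and

$$|\sigma|\ge\frac{|\delta|H}{2\cosh^2(1/2)}\ge\frac{|\delta|H}3.$$

With $C=312/|\sigma|$ we obtain $\varepsilon_0\ge\varepsilon_*|\delta|H^2/(3744e)$, which proves (c). ∎

### C.2 Upper Bound

We use a standard sampling method for zero-sum games, which goes back to Grigoriadis and Khachiyan (1995).

**Lemma C.1.** Suppose that we can draw independent unbiased estimates, bounded in absolute value by $D$, of the entries of an $n\times n$ matrix $M$. For $\xi\le D$, a total of $O\big(nD^2\xi^{-2}\log(2n/\rho)\big)$ draws and operations yields $\pi,\nu$ and $v\in[-D,D]$ such that, with probability $1-\rho$,

$$\max_iM(i,\nu)-\xi\le v\le\min_jM(\pi,j)+\xi.$$

*Proof.* Both players run multiplicative weights for $k$ rounds. In round $l$, draw $i_l\sim\pi_l$ and $j_l\sim\nu_l$. Give the maximizer an estimate of column $j_l$, and the minimizer an estimate of row $i_l$. Return the average strategies $\pi,\nu$ and the average $v$ of the maximizer's estimates at $(i_l,j_l)$.

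Let $\bar v=\frac1k\sum_lM(\pi_l,\nu_l)$. The regret bound for multiplicative weights and Azuma's inequality show that, with probability $1-\rho$, each of

$$\max_iM(i,\nu)-\bar v,\qquad \bar v-\min_jM(\pi,j),\qquad |v-\bar v|$$

is at most $O\big(D\sqrt{\log(2n/\rho)/k}\big)$. Choose $k$ to make this at most $\xi/2$. ∎

*Solving the matched game.* Write $\beta=\beta^P$ and $\psi(x)=(e^{\beta x}-1)/\beta$. Then $\psi(x+y)=\psi(x)+e^{\beta x}\psi(y)$, and $1/\lambda\le\psi'\le\lambda$ on $[-H,H]$. Let $T=\lceil H\log(4H/\eta)\rceil$, so that $\gamma^TH\le\eta/4$, and put $\xi=\eta/(4\lambda^2T)$.

Set $W_T=0$. For $t=T-1,\dots,0$ and each state $s$, apply Lemma C.1, with fresh samples and $\rho=1/(100|\mathcal S|T)$, to

$$M_{ij}=\mathbb E\big[\psi(\gamma^tr)+e^{\beta\gamma^tr}\,W_{t+1}(s')\ \big|\ s,i,j\big].$$

Use the returned strategies at $(t,s)$, and set $W_t(s)=v$. From time $T$ on, play arbitrarily.

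The estimates at time $t$ are bounded by $D_t=\lambda\gamma^t+e^{|\beta|\gamma^t}D_{t+1}$, where $D_T=0$. So is $W_t$, which is an average of them. Hence $D=\lambda^2H$ is a valid bound in all $|\mathcal S|T$ calls, which gives the stated cost. All calls succeed with probability at least $0.99$, and we assume that they do.

Let $G_t=\sum_{l<t}\gamma^lr_l$ and $Y_t=\psi(G_t)+e^{\beta G_t}W_t(s_t)$. If the protagonist follows her computed policy, then against any adversary

$$\mathbb E[Y_{t+1}\mid\text{history}]\ge Y_t-\lambda\xi.$$

Hence $\mathbb E\psi(G_T)\ge W_0(s_0)-\lambda T\xi$. Symmetrically, the adversary's computed policy ensures $\mathbb E\psi(G_T)\le W_0(s_0)+\lambda T\xi$ against any protagonist.

We have $\operatorname{CE}_\beta(G_T)=\psi^{-1}(\mathbb E\psi(G_T))$ and $|G-G_T|\le\gamma^TH$. So in the zero-sum game with payoff $\operatorname{CE}_\beta(G)$, each regret is at most $2\lambda^2T\xi+2\gamma^TH\le\eta$.

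*Accounting for the mismatch.* Fix any pair of policies and let $\chi(b)=\log\mathbb Ee^{bG}$. Then

$$\operatorname{CE}_b(G)=\int_0^1\chi'(ub)\,du.$$

The derivative $\chi''$ is the variance of $G$ under a tilted law, so $0\le\chi''\le H^2$. Thus $b\mapsto\operatorname{CE}_b(G)$ has derivative in $[0,H^2/2]$.

The adversary's true payoff is $-\operatorname{CE}_{-\beta^A}(G)$. Under every pair of policies, it equals $-\operatorname{CE}_{\beta^P}(G)$ plus a number between $0$ and $\delta H^2/2$. The adversary's regret is therefore at most $\eta+|\delta|H^2/2$, while the protagonist's is unchanged. This proves (a). ∎

## D. Proof of Theorem 5

(a) The identity $Q^A=-Q^P$ holds initially. If it holds before an update, then $d^A=-d^P$, and so $\beta^Ad^A=\beta^Pd^P$. The two increments in (1) are then opposite, which preserves the identity. Every stage game is therefore zero-sum, and all its equilibria are saddle points.

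(b) Let each joint action at the initial state pay $+1$, $-1$, or a fair random sign. The game then moves to an absorbing state with one joint action and zero reward.

At a fixed point, both tables vanish at the absorbing state. At the initial state they equal $\operatorname{CE}_{\beta^P}(r)$ and $\operatorname{CE}_{\beta^A}(-r)$. So the fixed point is unique, and its initial stage game is an arbitrary game over $\{\mathsf{win},\mathsf{loss},\mathsf{draw}\}$, with

$$(p,q)=\big(f(\beta^P),f(\beta^A)\big),\qquad f(\beta)=\frac{\log\cosh\beta}\beta=\int_0^1\tanh(u\beta)\,du.$$

The function $f$ is odd and strictly increasing, and $|f|<1$. Hence $\delta\ne0$ implies $0<|\sigma|<2$. Corollary 1 gives PPAD-hardness, and Lemma B.1 gives a stage game with no HW equilibrium.

Finally, Definition 1 consists of non-strict inequalities that are continuous in the payoffs and the profile, and the set of profiles is compact. The games of a given size that have an HW equilibrium therefore form a closed set. So all stage games near this one also have none. ∎
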